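# Ancillary contours to all orders: An analytic view from the quantile function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraser, Fraser and Staicu obtained from the vector quantile function a family of contours that partition the sample space and are ancillary, each to second order and in moderate deviations. We show that these contours can be corrected, keeping their second order form, to give an exact partition of a set of overwhelming probability. For analytic models, the $(n-p)$-dimensional label of the corrected contour is standard Normal with error $O(e^{-cn})$ in total variation. This holds for scalar or vector parameters, uniformly over a fixed compact set. For infinitely differentiable models, the error is smaller than every power of $n$. A nonlinear regression example shows that the exponential rate is the best possible over the analytic class, and that smoothness alone does not give it.

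## 1. Introduction

Conditioning on an ancillary reduces a sample of size $n$ to a variable with the dimension $p$ of the parameter. Fisher's configuration does this exactly in a location-scale model. Outside transformation models, the reduction usually rests on an approximation.

Approximate ancillaries were developed by Efron and Hinkley [10], Cox [6], McCullagh [15] and Skovgaard [20], among others. Skovgaard [21] showed how to raise the order of ancillarity step by step, within expansions for a statistic of fixed dimension. Barndorff-Nielsen and Wood [3] studied approximate ancillaries in large deviations for curved exponential models. In a general model there is no sufficiency reduction, and the ancillary has the growing dimension $n-p$. Fraser and Reid [12] gave tangent directions for such an ancillary, and Fraser, Fraser and Staicu [11] gave its contours. Later accounts continue to work with second order local ancillaries; see [7, 9] and the review [13].

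To describe the contours, let $y_i=y_i(x_i;\theta)$ be the quantile function of the $i$th coordinate, with independent standard Normal scoring variables $x_i$. We take it to be smooth, with $\partial y_i/\partial x_i>0$ and range free of $\theta$. Write $y(x;\theta)$ for the quantile vector, $x(y;\theta)$ for its inverse and $P_\theta$ for the distribution of $y$. Data $y^0$ with maximum likelihood value $\hat\theta^0$ have the fitted reference value $\hat x^0=x(y^0;\hat\theta^0)$, and the contour of [11] is

$$A^0=\{y(\hat x^0;t):t\text{ near }\hat\theta^0\}.\tag{1.1}$$

The main result of [11] is that these contours form a partition and are ancillary, to order $O(n^{-1})$, for parameter departures of order $n^{-1/2}$. We improve the order, the parameter range and the partition property together.

Let $\Theta\subset\mathbb R^p$ be bounded, open and convex, let $K\subset\Theta$ be compact and convex, and fix $\theta_0\in K$. Write $\Theta_\rho$ and $K_\rho$ for the open $\rho$-neighbourhoods in $\mathbb C^p$, and put

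$$\Sigma_\kappa=\{x\in\mathbb C:|\operatorname{Im}x|<\kappa(1+|\operatorname{Re}x|)\},\qquad\langle x\rangle=1+|x|.$$

Our conditions concern the velocity on the scoring scale,

$$\xi_i(x_i;\theta)=\frac{\partial y_i/\partial\theta'}{\partial y_i/\partial x_i},$$

which is the $i$th row of an $n\times p$ array $\xi(x;\theta)$.

**(A)** Each $\xi_i$ is holomorphic on $\Sigma_\kappa\times\Theta_\kappa$, where $|\partial_x^j\partial_\theta^\alpha\xi_i|\le M\langle x\rangle^{1-j}$ for $j+|\alpha|\le4$.

**(B)** The Kullback–Leibler divergence satisfies $n^{-1}\mathrm{KL}(P_t,P_\theta)\ge|\theta-t|^2/M$ for $t,\theta\in\Theta$.

For fixed $\kappa$, it is enough to check $|\xi_i|\le M\langle x\rangle$, since Cauchy's estimates then give (A) on a smaller domain. The coordinates need not be identically distributed, and the model may change with $n$. Let $S(x;\theta)$ be $n^{-1}$ times the score vector at $\theta$ for the data $y(x;\theta)$.

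**Theorem 1.** *There are $c,C,n_0>0$, depending only on $M,\Theta,K$, with the following property. Suppose that (A) and (B) hold, with $n\ge n_0$ and $n^{-1/20}\le\kappa\le1/4$. Then there are an open convex $U$ with $K\subset U\subset\Theta$, an open subset $G$ of an $(n-p)$-dimensional subspace $N\subset\mathbb R^n$, and a diffeomorphism $\Gamma$ of $U\times G$ onto an open set $\Omega$ of the sample space, such that (i)–(iii) hold. Here $A\{\Gamma(t,a)\}=a$, with $A=0$ off $\Omega$, and $\gamma$ is the standard Normal distribution on $N$.*

*(i) Partition. We have $P_\theta(\Omega^c)\le Ce^{-cn\kappa^2}$ for $\theta\in K$. The point $\Gamma(t,a)$ has the unique maximum likelihood value $t$. Its fitted reference value satisfies $\|\partial_t^\alpha\hat x(t,a)\|\le Cn^{1/2}\alpha!\,(C/\kappa)^{|\alpha|-1}$ for $|\alpha|\ge1$.*

*(ii) Ancillarity. Uniformly in $\theta\in K$ and $a\in G$,*

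$$P_\theta(y\in\Omega,\ A\in da)=\{1+O(e^{-cn\kappa^2})\}\,\gamma(da).$$

*The distribution of $A$ is within $Ce^{-cn\kappa^2}$ of $\gamma$ in total variation.*

*(iii) Agreement with (1.1). Let $y^0=\Gamma(t^0,a)$, $t\in U$ and $n^{-1/2}\le\epsilon\le c$. Suppose that $|t^0-\theta_0|$, $|t-\theta_0|$ and $|\partial_\theta S(\hat x^0;t^0)|$ are at most $\epsilon$. Then, for some $t^*=t+O(\epsilon^2)$,*

$$\|x\{\Gamma(t,a);t^*\}-\hat x^0\|\le C\kappa^{-1}n^{1/2}\epsilon^3.$$

*If $p=1$, then $\theta_0$ may be replaced here by $t^0$.*

For fixed $\kappa$, the error in (ii) is $O(e^{-cn})$. The left side in (iii) vanishes for points of (1.1), and $\partial_\theta S(\hat x^0;t^0)$ is $O_p(n^{-1/2})$. In moderate deviations the correction thus has Euclidean length $O_p(n^{-1})$, while the velocity and acceleration terms of (1.1) have orders $1$ and $n^{-1/2}$.

**Theorem 2.** *Suppose that (B) holds and that the model is defined on a fixed neighbourhood of $\bar\Theta$. Suppose that the inequalities of (A) hold there for real arguments and all $j,\alpha$, with constants $M_{j\alpha}$ free of $i$ and $n$. Fix $0<\eta\le1/20$. Then there are $\Gamma$ and $A$ of the form above such that, for every $k$, each of the following is $O(n^{-k})$, uniformly in $\theta\in K$ and $(t,a)\in U\times G$:*

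- *the probability $P_\theta(\Omega^c)$;*
- *the total variation distance between the distribution of $A$ and $\gamma$;*
- *the difference $\hat\theta\{\Gamma(t,a)\}-t$.*

*Part (iii) of Theorem 1 holds with $\kappa=n^{-\eta}$.*

Section 2 illustrates the correction and proves that no rate faster than exponential is possible (Theorem 3). Section 3 checks the conditions in examples. Section 4 builds a first exact partition, and Section 5 corrects it and proves Theorems 1 and 2. Section 6 has some discussion.

## 2. Normal-on-a-curve

Let $y$ be Normal on the plane with variance $I/n$ and mean on a curve, parameterized by arc length and having curvature $\lambda(\theta)$. Describe a nearby point by its projection $t$ on the curve and its signed distance $a/n^{1/2}$ from it. The contours of $a$ are the parallel curves. The Jacobian and the observed information are both proportional to $1-\lambda(t)a/n^{1/2}$, so Laplace integration over $t$ gives $a$ the density

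$$\varphi(a)\{1-\lambda(\theta)a/n^{1/2}\}^{1/2}\{1+O(n^{-1})\},$$

where $\varphi$ is the standard Normal density.

For a circle, the parallel curves are Fisher's exact contours. For other curves, the density varies by order $n^{-1}$ in moderate deviations and by order $n^{-1/2}$ over a fixed range. Displacing each contour by $-\lambda(t)/(2n^{1/2})$ in $a$ removes the leading term.

To continue, we must choose a displacement whose average along the contour is prescribed for each $\theta$. This is a deconvolution, and it fails for very fine ripples in the curve. The next example shows that the failure is unavoidable.

Take $\Theta=(-1,1)$, $K=[-1/2,1/2]$ and orthonormal $v_1,v_2\in\mathbb R^n$ with entries $O(n^{-1/2})$. For an even $k=k_n$ with $(\log n)^2\le k\le n$, consider

$$y=n^{1/2}\{\theta v_1+\psi(\theta)v_2\}+x,\qquad\psi(\theta)=2^{-k}\cos\{2\pi(nk)^{1/2}\theta\}.\tag{2.1}$$

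**Theorem 3.** *In (2.1), let $A$ be any statistic such that $y=\Gamma\{\hat\theta(y),A(y)\}$ with $P_0$-probability tending to one. Here $\Gamma$ is measurable and $\|\Gamma(t,a)-\Gamma(0,a)\|\le Ln^{1/2}|t|$, with $L$ fixed. Then, for all large $n$, two values of $\theta$ in $K$ give distributions of $A$ at total variation distance more than $2^{-k}$.*

Condition (B) always holds in (2.1). With $k=2\lfloor n/2\rfloor$, condition (A) holds with $\kappa=1/10$ and fixed $M$, because $2\pi/10<\log2$. The contours of Theorem 1 meet the hypothesis of Theorem 3, by (i). Hence, over this analytic class, the best uniform error for contours of bounded velocity lies between $2^{-n}$ and $Ce^{-cn}$.

With $k\sim(\log n)^2$, every derivative of $\psi$ is bounded uniformly in $n$. Thus the conditions of Theorem 2 do not allow an exponential rate.

*Proof.* Suppose that all the distances are at most $2^{-k}$ along a subsequence. Put $z_j=v_j'y$, and let $g=\pm1$ be the sign of $v_2'\Gamma(0,A)$. Let $u(\mu,\nu)$ be the expectation of $g$ when $y=\mu v_1+\nu v_2+x$. Differentiation of the Normal density gives

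$$|\partial_\mu^ku|\le(k!)^{1/2},\qquad|\partial_\nu^2u|\le2^{1/2},\qquad\partial_\nu u(\cdot,0)=m_n*\varphi.$$

Here $m_n(z_1)=E(gz_2\mid z_1)$ is calculated at $\mu=\nu=0$, so $|m_n|\le1$. Passing to a further subsequence, let $m_n\to m$ in the weak-* topology of $L^\infty$.

Put $\mu_j=j/(2k^{1/2})$ and $\beta=n^{1/2}2^{-k}$. At $\theta=\mu_j/n^{1/2}$, the expectation of $g$ is $F_j=u\{\mu_j,(-1)^j\beta\}$. Let $b_j=2^{-k}\binom{k}{j+k/2}$ for $|j|\le k/2$. Given a real $\mu$, choose integers $l=l_n$ with $\mu_l\to\mu$. The parameter values indexed by $j+l$ then lie in $K$ for large $n$, and

$$\sum_j(-1)^{j+l}b_jF_{j+l}=\sum_j(-1)^{j+l}b_ju(\mu_{j+l},0)+\beta\sum_jb_j(m_n*\varphi)(\mu_{j+l})+O(\beta^2).$$

The left side is $O(2^{-k})$, since its weights sum to zero. The first sum on the right is a $k$th difference, bounded by $2^{-k}(2k^{1/2})^{-k}(k!)^{1/2}\le4^{-k}$. Dividing by $\beta$ shows that the last sum tends to zero.

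The weights $b_j$ on the points $\mu_j$ converge to the Normal$(0,1/16)$ distribution. The convolution of $m$ with the Normal$(0,17/16)$ density therefore vanishes at every $\mu$, and completeness gives $m=0$.

On the other hand, $\beta\to0$. So $P_0$ approaches the distribution with $\mu=\nu=0$ in total variation, and least squares gives $n^{1/2}\hat\theta=z_1+o_p(1)$. The hypothesis on $\Gamma$ gives $gz_2\ge|z_2|-2Ln^{1/2}|\hat\theta|$ with probability tending to one. Integrating over $|z_1|\le1/(4L)$, we obtain

$$\int_{|z|\le1/(4L)}m\varphi\ \ge\ \{(2/\pi)^{1/2}-1/2\}\int_{|z|\le1/(4L)}\varphi>0,$$

a contradiction. ∎

## 3. Some examples

**Example 1 (Normal regression).** Let $y_i=\eta_i(\theta)+\sigma_i(\theta)x_i$, where $\eta_i$, $\sigma_i$ and $1/\sigma_i$ are holomorphic and uniformly bounded on a complex neighbourhood of $\bar\Theta$. Then $\xi_i=(\partial_\theta\eta_i+x_i\partial_\theta\sigma_i)/\sigma_i$, and (A) holds. On compact sets of locations and scales, the divergence dominates a multiple of squared distance. So (B) follows from

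$$n^{-1}\sum_i\big[\{\eta_i(\theta)-\eta_i(t)\}^2+\{\sigma_i(\theta)-\sigma_i(t)\}^2\big]\ge c|\theta-t|^2.\tag{3.1}$$

This covers analytic nonlinear regression with known or unknown error scale, as in Examples 1–3 of [11].

**Example 2 (Logistic and Cauchy errors).** Replace $x_i$ by an error $z(x_i)$, so that $\xi_i=(\partial_\theta\eta_i+z\,\partial_\theta\sigma_i)/(\sigma_i\dot z)$. In a narrow sector, the Normal distribution function satisfies $1-\Phi(x)\sim\varphi(x)/x$ as $\operatorname{Re}x\to\infty$.

For logistic errors, $z=O(\langle x\rangle^2)$ and $1/\dot z=\Phi(1-\Phi)/\varphi=O(\langle x\rangle^{-1})$. For Cauchy errors, $1/\dot z=\sin^2(\pi\Phi)/(\pi\varphi)$ and $z/\dot z=-\sin(2\pi\Phi)/(2\pi\varphi)$ are bounded. In both cases (A) holds, and (3.1) gives (B). These models have in general neither a group structure nor a sufficiency reduction.

## 4. A first partition

From now on, $c$ and $C$ denote positive constants depending only on $M,\Theta,K$, and $n$ is large. A prime denotes transpose without conjugation, and $D$ is the derivative in the sample space variable. We use a radius $\delta$ that will be fixed as a small constant multiple of $\kappa$; the constants in this section do not depend on that multiple.

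**Likelihood on the scoring scale.** The density of $y_i$ is $f_i=\varphi(x_i)\,\partial x_i/\partial y_i$. Thus, for fixed $y_i$,

$$\partial_\theta x_i=-\xi_i,\qquad\partial_\theta\log f_i=s_i:=x_i\xi_i-\partial_x\xi_i.\tag{4.1}$$

Hence $S=n^{-1}\sum s_i'$. The observed information divided by $n$ is the symmetric matrix $\jmath=DS\,\xi-\partial_\theta S$. Its mean $\imath(\theta)$ is at least $(2/M)I$, by (B).

Put $z(\theta,t,x)=x\{y(x;t);\theta\}$. This is found by integrating (4.1) along the segment from $t$ to $\theta$, and Gronwall's inequality gives

$$|z_i-x_i|\le C|\theta-t|\langle x_i\rangle,\qquad|\partial z_i/\partial x_i|\le C.\tag{4.2}$$

The same equation defines $z$ holomorphically, with these bounds, for $x\in\Sigma_{\kappa/2}^n$, $t\in\Theta_\delta$ and $|\theta-t|<\delta$. For real arguments, let $\ell(\theta,t,x)=n^{-1}\log\{f(y;\theta)/f(y;t)\}$ at $y=y(x;t)$.

Call $n^{-1}\sum h_i(x_i)$ an *average* if $|h_i|\le C\langle x_i\rangle^2$ and $|\partial_xh_i|\le C\langle x_i\rangle$. Where $\|x\|=O(n^{1/2})$, an average is bounded and its gradient has length $O(n^{-1/2})$. By (A) and (4.2), the functions $S$, $\partial_\theta S$, $\jmath$ and $\ell$ are averages, and in that region they are Lipschitz in the parameters.

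**A path of velocity arrays.** Choose a constant $n\times p$ array $e$ with bounded rows $e_i$ such that

$$e'e=nI,\qquad n^{-1}\sum_ie_i'\,E\{x_is_i(x_i;\theta_0)\}=O(n^{-1/2}).$$

To find one, take independent random signs as entries. By a second moment calculation, some realization has $e'e/n=I+O(n^{-1/2})$ and satisfies the second requirement. Then multiply by $(e'e/n)^{-1/2}$.

Put $N=\{a:e'a=0\}$. The projection $\Pi=I-ee'/n$ is bounded by $C$ in the maximum norm.

For $t\in\Theta_\delta$, define

$$\zeta^u=\begin{cases}(1-u)e+u\,\xi(\cdot;\theta_0),&0\le u\le1,\\ \xi\{\cdot;\theta_0+(u-1)(t-\theta_0)\},&1\le u\le2.\end{cases}$$

Let $s_i^u=x_i\zeta_i^u-\partial_x\zeta^u_i$, $S^u=n^{-1}\sum(s_i^u)'$ and $J^u=DS^u\zeta^u$. For real $t$, Normal integration by parts gives

$$E\,\partial_uS^u=0,\qquad EJ^u=n^{-1}\sum_iE\{(s^u_i)'s^u_i\}\ge cI.$$

Indeed, $EJ^u$ is $(1-u)^2I+u^2\imath(\theta_0)+O(n^{-1/2})$ on the first leg, and is an information matrix on the second.

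Let $\mathcal T_\delta$ be the set of real $x$ with $\|x\|^2\le2n$ at which $S$, $\partial_\theta S$, $\jmath$, $\ell$, $\partial_uS^u$ and $J^u$ are within $\delta$ of their means, for all $\theta,t\in\Theta$ and all $u$. The summands are uniformly subexponential. Bernstein's inequality on a $c\delta$-net of parameter values gives

$$\Pr(x\notin\mathcal T_\delta)\le C\delta^{-2p}e^{-cn\delta^2}.\tag{4.3}$$

**The flow.** Consider

$$\frac{dx}{du}=\zeta^u(x)h^u(x),\qquad h^u=-(J^u)^{-1}\partial_uS^u.\tag{4.4}$$

This keeps $S^u(x)$ constant. Start it, at any time in $[0,2]$, from a point $x$ with $\|\operatorname{Im}x\|_\infty\le\delta$ that is within $4\delta n^{1/2}$ of some $x^*\in\mathcal T_\delta$.

Put $d_u=\|x_u-x^*\|/n^{1/2}$. While $x_u\in\Sigma_{\kappa/2}^n$ and $d_u\le c$, comparison with $x^*$ through $\operatorname{Re}x_u$ gives $|(J^u)^{-1}|\le C$ and $|h^u|\le C(\delta+d_u)$. Gronwall's inequality then gives

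$$d_u\le C\delta,\qquad|x_{u,i}-x_i|\le C\delta\langle x_i\rangle.\tag{4.5}$$

If $\delta/\kappa$ is small, the solution therefore exists on all of $[0,2]$, and is holomorphic in the starting point and in $t$. The derivative of the vector field is a bounded diagonal matrix plus $\zeta^uDh^u$. It has operator norm at most $C$, and so do the derivatives of the flow maps.

Let $\Psi_t$ be the map from time $0$ to time $2$. Then

$$S\{\Psi_t(x);t\}=e'x/n.\tag{4.6}$$

Thus $\Psi_t$ carries points of $N$ to reference values with zero score at $t$. The first leg is a nonlinear counterpart of Khmaladze's rotation of residuals [14]. The second leg integrates the directions of [12] along rays from $\theta_0$, and so needs no Frobenius condition.

Let $x$ be within $C\delta n^{1/2}$ of $\mathcal T_\delta$, and let $\tilde t\in\Theta$ be within $\delta$ of $t$. By (4.2),

$$|\jmath\{z(\theta,t,x);\theta\}-\imath(\tilde t)|\le C(\delta+|\theta-t|).\tag{4.7}$$

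For real arguments with $S(x;t)=0$, it follows that

$$\ell(\theta,t,x)\le-|\theta-t|^2/(2M)\qquad(\theta\in\Theta).\tag{4.8}$$

For $|\theta-t|\le c$, this comes from (4.7) and Taylor's formula. For larger departures, it comes from (B) and $|\ell-E\ell|\le C\delta$.

Now fix $\delta=c\kappa$ small enough for all the above and for $K_{2\delta}\cap\mathbb R^p\subset\Theta$. Then $\delta\ge cn^{-1/20}$.

**The joint density.** For real $a\in N$ within $4\delta n^{1/2}$ of $\mathcal T_\delta$, put $\Gamma_0(t,a)=y\{\Psi_t(a);t\}$. By (4.8), this point has the unique maximum likelihood value $t$. The flow is invertible, so $\Gamma_0$ is one-to-one.

Divide the $i$th row of its Jacobian matrix by $\partial y_i/\partial x_i$. The result has blocks $\xi+\partial_t\Psi_t$ and $D\Psi_t|_N$, and the second block spans $\ker DS$. Differentiating (4.6) gives

$$DS(\xi+\partial_t\Psi_t)=\jmath,\qquad DS\,D\Psi_t\,e=I.$$

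So the first block equals $D\Psi_t\,e\jmath$ modulo $\ker DS$, and the determinant has modulus $n^{p/2}\det\jmath\,\det D\Psi_t>0$. In the coordinates $(t,a)$, the distribution $P_\theta$ is therefore

$$(n/2\pi)^{p/2}e^{n\ell}\,w_0(t,a)\,dt\,\gamma(da),\qquad w_0=\Lambda\det\jmath.\tag{4.9}$$

Here $\ell$ and $\jmath$ are evaluated at $x=\Psi_t(a)$, and $\Lambda=\exp\{(a'a-x'x)/2\}\det D\Psi_t$.

By Liouville's formula, the rate of change of $\log\Lambda$ along the flow is

$$\operatorname{div}(\zeta^uh^u)-x'\zeta^uh^u=-n(S^u)'h^u+\operatorname{tr}(Dh^u\zeta^u).$$

The term of order $n$ vanishes, because $S^u=0$. Hence $\log\Lambda=\int_0^2\operatorname{tr}(Dh^u\zeta^u)\,du$, and the integrand is a polynomial in $(J^u)^{-1}$ and averages. Also,

$$\ell=-\tfrac12(\theta-t)'H_0(\theta-t),\qquad H_0(\theta,t,a)=2\int_0^1(1-v)\,\jmath\{z(\theta_v,t,x);\theta_v\}\,dv,$$

with $\theta_v=t+v(\theta-t)$.

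These formulas extend $w_0$ and $H_0$ holomorphically to $t\in K_\delta$, $|\theta-t|<\delta$ and the complex starting points in $N+iN$ allowed in (4.4). There $H_0$ is symmetric and

$$\operatorname{Re}H_0\ge I/M,\qquad|H_0|+|\log w_0|\le C,\qquad\|\nabla_aH_0\|+\|\nabla_a\log w_0\|\le Cn^{-1/2}.\tag{4.10}$$

## 5. Verifying exponential ancillarity

We now move the contours until the integral of (4.9) over $t$ is almost exactly $\gamma$. Steps (1a)–(1d) solve the linearized problem with bounds free of the dimension. Steps (2a)–(2c) iterate, and steps (3a)–(3d) complete the proofs.

Correcting a density through a divergence equation follows Moser [16], and the Newton iteration on shrinking domains follows [17]. Stopping an analytic iteration with an exponentially small remainder is familiar from averaging theory [18].

### (1a) Domains and Cauchy estimates

Let $B_0$ be the set of $a\in N$ within $\delta n^{1/2}$ of $\mathcal T_\delta$. Since $\|x-\Pi x\|^2$ is $\chi^2_p$, (4.3) gives $\gamma(B_0^c)\le Ce^{-cn\delta^2}$. For Borel $B\subset B_0$ and $r\le r_0=\delta/8$, put

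$$D(B,r)=\{a+ib:\ a,b\in N,\ \operatorname{dist}(a,B)<(\delta+8r)n^{1/2},\ \|b\|_\infty<r\}.$$

The bounds (4.10) hold on $D(B_0,r_0)$.

Gradients and divergences are now taken within $N$, and vector fields have values in $N+iN$. For $g$ and $Y$ holomorphic on $D(B,r)$, we have on $D(B,r/2)$

$$\|\nabla g\|_1\le\frac Cr\sup|g|,\qquad|\operatorname{div}Y|\le\frac Cr\sup\|Y\|_1,\qquad\|DY\|_{\rm HS}\le\frac Cr\sup\|Y\|,\tag{5.1}$$

where HS denotes the Hilbert–Schmidt norm. To see this, apply Cauchy's estimate in the directions $\Pi v$ with $\|v\|_\infty\le1$. Maximizing over $v$ gives the first bound. For the other two, let $v$ have independent random signs, and use $\operatorname{div}Y=E(v'DY\Pi v)$ and $\|DY\|_{\rm HS}^2=E\|DY\Pi v\|^2$.

We write

$$\mathcal DY=\operatorname{div}Y-a'Y,\qquad[Y]=\sup(\|Y\|_1+|a'Y|),$$

with the supremum taken over all arguments.

### (1b) Moving the contours

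A *pair* on $K_\rho\times D(B,r)$ consists of holomorphic functions $w(t,a)$ and $H(\theta,t,a)$, with $|\theta-t|<\delta$, that are real for real arguments and have $H$ symmetric. It is *$C_0$-regular* if

$$|H|\le C_0,\qquad\operatorname{Re}H\ge I/C_0,\qquad1/C_0\le|w|\le C_0.$$

Constants in statements about regular pairs may depend on $C_0$. With $\ell=-\frac12(\theta-t)'H(\theta-t)$ and $\sigma\le\delta/8$, define

$$T_\sigma g(\theta,a)=(n/2\pi)^{p/2}\int_{u\in\mathbb R^p,\ |u|<\sigma}e^{n\ell(\theta,\theta+u,a)}g(\theta+u,a)\,du.$$

This operator is bounded by $C$. Increasing $\sigma$ changes it by $O(e^{-cn\sigma^2})$.

Let $\theta\in K_{\rho-\delta/4}$. The $j$th derivatives in $t$ of $H$ and $w$ are then $O(\delta^{-j})$ on the range of integration. Expand their dependence on $t=\theta+u$ to second order. The linear term of the integrand is odd in $u$, and so

$$T_\sigma w=w(\theta,a)\det H(\theta,\theta,a)^{-1/2}+O\{(n\delta^2)^{-1}+e^{-cn\sigma^2}\}.\tag{5.2}$$

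Substituting $a+X(t,a)$ for $a$ in a density of the form (4.9) gives the pair

$$H^X=H(\theta,t,a+X),\qquad w^X=w(t,a+X)\det(I+DX)\,e^{-a'X-X'X/2}.$$

We use the series bound

$$|\log\det(I+Q)-\operatorname{tr}Q|\le\|Q\|_{\rm HS}^2\qquad(\|Q\|_{\rm HS}\le1/2).\tag{5.3}$$

If $[X]\le cr$ on $D(B,r)$, then Cauchy's estimates and (5.3) give

$$|H^X-H|+|w^X-w|\le C[X]/r\quad\text{on }D(B,r/2).\tag{5.4}$$

### (1c) Solving the divergence equation

We use the Ornstein–Uhlenbeck solution, as in Stein's method [1], and localize it without losing holomorphy. Let

$$\mathcal O_sf(a)=Ef(e^{-s}a+v_s^{1/2}W),\qquad v_s=1-e^{-2s},\quad W\sim\gamma.$$

Two standard facts are needed.

- Gaussian concentration [5]: if $\gamma(B)\ge1/2$, then $\gamma\{\operatorname{dist}(\cdot,B)\ge u\}\le e^{-u^2/2}$.
- The maximal theorem [22, Chapter III]: $\|\sup_{s>0}|\mathcal O_sf|\|_{L^2(\gamma)}\le C\|f\|_{L^2(\gamma)}$, with an absolute constant.

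Put $B^+=\{a\in B:\mathcal O_s1_B(a)\ge1/2\text{ for all }s>0\}$. The maximal theorem applied to $1_{B^c}$ gives

$$\gamma\{(B^+)^c\}\le C\gamma(B^c).\tag{5.5}$$

**Lemma 1.** *Let $g$ be holomorphic on $D(B,r)$ with $|g|\le\varepsilon$. There are a constant $\mu$ and a holomorphic field $Y$ on $D(B^+,r/8)$ with*

$$\mathcal DY=\mu-g,\qquad|\mu|\le\varepsilon,\qquad[Y]\le C\varepsilon/r^2,$$

$$\|Y\|\le C\sup\|\nabla g\|+C\varepsilon e^{-nr^2/4}/(rn^{1/2}).$$

*The construction is linear, and preserves reality and holomorphic dependence on parameters.*

*Proof.* Put $d=\operatorname{dist}(\cdot,B)/n^{1/2}$. Choose a smooth $\chi:N\to[0,1]$ that equals $1$ on $\{d\le\delta+3r\}$, has compact support in $\{d<\delta+4r\}$, and satisfies $\|\nabla\chi\|\le C/(rn^{1/2})$.

Let $\varphi_s$ be the Normal density on $N$ with variance $v_sI$. For bounded $f$ of compact support, $\mathcal O_sf(z)=\int f(x)\varphi_s(x-e^{-s}z)\,dx$ is entire.

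Take $z=a+ib\in D(B^+,r/4)$, and $a_0\in B^+$ within $(\delta+2r)n^{1/2}$ of $a$. The event $e^{-s}a_0+v_s^{1/2}W\in B$ has probability at least $1/2$. By concentration,

$$\Pr\{d(e^{-s}a+v_s^{1/2}W)\ge\delta+3r\}\le e^{-nr^2/(2v_s)}.$$

An imaginary shift of length at most $\|b\|\le rn^{1/2}/4$ multiplies the modulus of the kernel by at most $e^{nr^2/(32v_s)}$. Thus, for $0\le\lambda\le1$,

$$\int_{d\ge\delta+3r}|\varphi_s\{x-e^{-s}(a+i\lambda b)\}|\,dx\le e^{-nr^2/4}.\tag{5.6}$$

Now let $F$ be holomorphic on $D(B,r/2)$, with values in any finite-dimensional normed space, and consider

$$I(\lambda)=\int\chi(x)F(x+i\lambda e^{-s}b)\,\varphi_s(x+i\lambda e^{-s}b-e^{-s}z)\,dx.$$

We have $I(0)=\mathcal O_s(\chi F)(z)$. At $\lambda=1$ the kernel is a probability density, so $|I(1)|\le\sup|F|$. Integration by parts shows that $dI/d\lambda$ is the same integral with $\chi$ replaced by $-ie^{-s}b'\nabla\chi$. Since $|b'\nabla\chi|\le C$, (5.6) gives

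$$|\mathcal O_s(\chi F)(z)|\le C\sup|F|.\tag{5.7}$$

Define $\mu=\int\chi g\,d\gamma$ and

$$Y=\int_0^\infty\nabla\mathcal O_s(\chi g)\,ds=\int_0^\infty e^{-s}\mathcal O_s(\chi\nabla g+g\nabla\chi)\,ds.$$

Apply (5.7) to the first term and (5.6) to the second. The integral converges uniformly on $D(B^+,r/4)$ and has the stated Euclidean bound. By (5.1) and $\|\nabla\chi\|_1\le C/r$, it also satisfies $\|Y\|_1\le C\varepsilon/r$.

Since $\partial_s\mathcal O_s=\mathcal D\nabla\mathcal O_s$, we have $\mathcal DY=\mu-g$ at real points, and hence throughout by analytic continuation. Finally, (5.1) bounds $\operatorname{div}Y$ by $C\varepsilon/r^2$ on $D(B^+,r/8)$, and the equation then bounds $a'Y$. ∎

### (1d) Undoing the integration along a contour

The next lemma is a quantitative form of the inversion of an analytic Fourier integral operator. The contour method and the recursive division come from [4, 19]; see also [8]. We include a proof because we need the dependence on $\sigma$.

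**Lemma 2.** *For a regular pair on $K_\rho$, with $3\sigma<\rho$, there is a linear operator $R$ from bounded holomorphic functions on $K_{\rho-\sigma}$ to those on $K_{\rho-2\sigma}$ such that*

$$|Rh|\le C\sup|h|,\qquad|T_\sigma Rh-h|\le Ce^{-cn\sigma^2}\sup|h|\quad\text{on }K_{\rho-3\sigma}.$$

*The values of $h$ may lie in any finite-dimensional normed space. The operator is holomorphic in $a$ and preserves reality.*

*Proof.* We suppress $a$ and take $\sup|h|=1$. Let $s=c_1\sigma$ with $c_1$ a small constant. For $\vartheta\in K_{\rho-\sigma}$, write $\theta=\vartheta-\omega$ and $t=\vartheta+v$, where $\omega$ and $v$ range over polydiscs of radius $s$. Then

$$\ell(\theta,t)-\ell(\vartheta,t)=-\omega'\tau,\qquad\tau=\int_0^1\partial_\theta\ell(\vartheta-\lambda\omega,t)\,d\lambda.$$

With $H_*=H(\vartheta,\vartheta)$, Cauchy's estimates give

$$\tau=H_*(v+\omega/2)+O\{c_1(|v|+|\omega|)\},\qquad\tau_v:=\partial\tau/\partial v'=H_*+O(c_1).\tag{5.8}$$

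In particular, $\tau_v$ has a bounded inverse.

Successive division in the coordinates of $\omega$ writes any holomorphic $F(\omega,v)$ as $F(0,v)+\omega'F^\flat$. By the maximum principle, $|F^\flat|\le C\sup|F|/s$ on the same domain. Put $\mathcal LF=n^{-1}\operatorname{div}_v(\tau_v^{-1}F^\flat)$. Then

$$Fe^{-n\omega'\tau}=\{F(0,v)+\mathcal LF\}e^{-n\omega'\tau}-n^{-1}\operatorname{div}_v(e^{-n\omega'\tau}\tau_v^{-1}F^\flat).$$

Apply this identity $k$ times, starting from $F_0=\det\tau_v$ and reducing the radius for $v$ by $s/(2k)$ each time. Each application of $\mathcal L$ has norm at most $Ck/(ns^2)$, which is at most $1/2$ for $k=\lfloor cns^2\rfloor$. We obtain

$$(F_0-b)e^{-n\omega'\tau}=O(2^{-k})e^{-n\omega'\tau}-n^{-1}\operatorname{div}_v(e^{-n\omega'\tau}V).\tag{5.9}$$

Here $b(\vartheta,t)=\sum_{j<k}(\mathcal L^jF_0)(0,v)$ does not involve $\theta$, and $|b|\le C$, $|V|\le C/s$. Define

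$$Rh(t)=(n/2\pi)^{p/2}\int_{\nu\in\mathbb R^p,\ |\nu|<s/4}e^{-n\ell(t+i\nu,t)}\,b(t+i\nu,t)\,h(t+i\nu)\,d\nu.$$

The exponential has modulus at most $e^{-cn|\nu|^2}$, so $R$ is bounded. Holomorphy in $a$ is clear from the construction, and reality follows from the substitution $\nu\to-\nu$.

Fix $\theta$, and replace $T_\sigma$ by $T_{s/4}$ at a cost $O(e^{-cns^2})$. Then

$$T_{s/4}Rh(\theta)=\Big(\frac n{2\pi i}\Big)^p\int e^{-n\omega'\tau}\,b\,h(\vartheta)\,dt\wedge d\vartheta,$$

over the chain $t=\theta+u$, $\vartheta=\theta+u+i\nu$, with $|u|,|\nu|<s/4$. On this chain $\omega=u+i\nu$ and $v=-i\nu$. So (5.8) gives $\tau=H_*\bar\omega/2+O(c_1|\omega|)$, and $\operatorname{Re}\omega'\tau\ge c|\omega|^2$.

By (5.9) and Stokes' theorem, replacing $b$ by $F_0$ costs $O\{2^{-k}+(ns^2)^{p-1}e^{-cns^2}\}$. The integrand becomes the closed form $e^{-n\omega'\tau}h(\theta+\omega)\,d\tau\wedge d\omega$.

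Deform $\tau$ linearly to $\bar\omega/2$, keeping $\omega$ fixed. The inequality for $\operatorname{Re}\omega'\tau$ persists, so the boundary contributes $O\{(ns^2)^pe^{-cns^2}\}$. We are left with

$$(n/2\pi)^p\iint e^{-n|\omega|^2/2}h(\theta+\omega)\,du\,d\nu=h(\theta)+O(e^{-cns^2}),$$

by the mean value property on the ball $|\omega|<s/4$. All the errors are $O(e^{-cn\sigma^2})$. ∎

### (2a) The first correction

Put $B_{j+1}=B_j^+$, $r_j=16^{-j}r_0$ and $D_j=D(B_j,r_j)$. For each $t\in K_\delta$, apply Lemma 1 to

$$g=\log w_0(t,a)-\tfrac12\log\det H_0(t,t,a).$$

By (4.10), this gives a field $X_0$ with $\mathcal DX_0=\mu(t)-g$ and $\|X_0\|\le Cn^{-1/2}$.

Let $(H_1,w_1)=(H_0^{X_0},w_0^{X_0})$ on $K_\delta\times D_1$. From (4.10), (5.1) and (5.3),

$$H_1=H_0+O(n^{-1}),\qquad w_1=w_0\,e^{\mathcal DX_0}\,[1+O\{(n\delta^2)^{-1}\}].$$

Since $w_0e^{\mathcal DX_0}=e^{\mu(t)}\det H_0(t,t,a)^{1/2}$, the new pair is $C_0$-regular for a fixed $C_0$. By (5.2), on $K_{3\delta/4}\times D_1$,

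$$T_\sigma w_1=e^{\mu(\theta)}+O(n^{-9/10}+e^{-cn\sigma^2}).\tag{5.10}$$

Here and below, $T_\sigma$ uses the matrix $H$ paired with its argument.

### (2b) A Newton step

Let $(H,w)$ be $2C_0$-regular on $K_\rho\times D(B,r)$. Suppose that $|T_\sigma w-q(\theta)|\le\varepsilon$ on $K_{\rho-\sigma}\times D(B,r)$, where $q$ is holomorphic and real for real $\theta$, and $\varepsilon/r^3$ is small.

Lemma 1 gives $Y(\theta,a)$ and $\mu(\theta)$ with $\mathcal DY=\mu+q-T_\sigma w$. Put $X=RY/w$. Applying Lemma 2 for each $a$, with the norm $\|Y\|_1+|a'Y|$, we have

$$[X]\le C\varepsilon/r^2\quad\text{on }K_{\rho-2\sigma}\times D(B^+,r/8).\tag{5.11}$$

Fix a point of $K_{\rho-3\sigma}\times D(B^+,r/16)$, and let $F(\lambda)=T_\sigma w^{\lambda X}$ there. By (5.4), $F$ is holomorphic and bounded by $C$ for complex $|\lambda|<cr^3/\varepsilon$. Hence

$$F(1)=F(0)+\dot F(0)+O(\varepsilon^2/r^6).$$

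The derivative of the integrand at $\lambda=0$ is $\mathcal D(e^{n\ell}wX)$. So Lemma 2 and (5.1) give

$$\dot F(0)=\mathcal D(T_\sigma RY)=\mathcal DY+O(\varepsilon r^{-3}e^{-cn\sigma^2}).$$

Combining these,

$$|T_\sigma w^X-q-\mu|\le C(\varepsilon^2r^{-6}+\varepsilon r^{-3}e^{-cn\sigma^2}).\tag{5.12}$$

### (2c) The iteration

For $j\ge1$, put

$$\varepsilon_1=n^{-3/4},\quad\varepsilon_{j+1}=\varepsilon_j^{3/2},\qquad\sigma_j=L\{n^{-1}\log(1/\varepsilon_j)\}^{1/2},\qquad\rho_1=3\delta/4,\quad\rho_{j+1}=\rho_j-2\sigma_j.$$

Choose the constant $L$ so that each term $e^{-cn\sigma_j^2}$ above is at most $\varepsilon_j^2$. Let $m$ be the first index with $\sigma_m\ge\delta/100$. The $\sigma_j$ increase geometrically with ratio $(3/2)^{1/2}$, so

$$m\le C\log n,\qquad\sum_{j\le m}\sigma_j\le\delta/12,\qquad\rho_m-\sigma_m>\delta/2,\qquad\varepsilon_m\le e^{-cn\delta^2}.$$

We claim that, for $1\le j\le m$, there are a $2C_0$-regular pair $(H_j,w_j)$ on $K_{\rho_j}\times D_j$ and a function $q_j$ with

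$$|T_{\sigma_j}w_j-q_j(\theta)|\le\varepsilon_j\quad\text{on }K_{\rho_j-\sigma_j}\times D_j.\tag{5.13}$$

For $j=1$ this follows from (5.10). Given the $j$th pair, step (2b) supplies a field $X_j$ and the next pair. By (5.12), and the change from $\sigma_j$ to $\sigma_{j+1}$, the new error is at most $C\varepsilon_j^2r_j^{-6}$. This is at most $\varepsilon_{j+1}$, because

$$\varepsilon_j^{1/2}r_j^{-6}\le C\,16^{6j}\,n^{3/10-(3/8)(3/2)^{j-1}}\to0\quad\text{uniformly in }j\ge1.$$

By (5.4) and (5.11), the total change in the pairs is at most $C\sum\varepsilon_jr_j^{-3}=o(1)$. Regularity is thus maintained, and the claim follows.

From (5.11) and (5.5) we also have

$$\sum_{j=0}^{m-1}\sup\|X_j\|\le Cn^{-1/2},\qquad\gamma(B_m^c)\le C^{m+1}e^{-cn\delta^2}\le1/2.\tag{5.14}$$

### (3a) The contours form a partition

Define

$$\Xi_t=\{I+X_0(t,\cdot)\}\circ\cdots\circ\{I+X_{m-1}(t,\cdot)\},\qquad\Gamma(t,a)=\Gamma_0\{t,\Xi_t(a)\},$$

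with $U=K_{\delta/4}\cap\mathbb R^p$ and $G=\{a\in N:\operatorname{dist}(a,B_m)<\delta n^{1/2}\}$.

We have $\sup\|X_j\|=o(r_j)$ uniformly in $j$, so the factor $I+X_j$ maps $D_{j+1}$ into $D_j$. Two points with the same image under this factor are within $o(r_j)$ of each other. On the segment joining them, Cauchy's estimate gives $\|DX_j\|\le1/2$, so they coincide. Thus $\Gamma$ is a diffeomorphism onto an open set $\Omega$, and $\Gamma(t,a)$ has the unique maximum likelihood value $t$.

The fitted reference value is $\hat x(t,a)=\Psi_t\{\Xi_t(a)\}$. It is holomorphic on $K_{\delta/2}$ and lies within $C\delta n^{1/2}$ of $a$, by (4.5) and (5.14). Cauchy's estimates give the derivative bounds in (i).

To bound $P_\theta(\Omega^c)$, let $\delta_1$ be a small constant multiple of $\delta$. By (4.3), concentration and the $\chi_p^2$ tail, with probability at least $1-Ce^{-cn\delta^2}$ the scoring vector satisfies

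$$x\in\mathcal T_{\delta_1},\qquad\operatorname{dist}(x,B_m)\le\delta_1n^{1/2}.$$

Take such an $x$, and let $y=y(x;\theta)$ with $\theta\in K$. The normalized score at $\theta$ has length at most $\delta_1$. By (4.7), the log-likelihood is strongly concave on a fixed ball about $\theta$, so it has a stationary point $t$ with $|t-\theta|\le C\delta_1$.

Run (4.4) backward from $z(t,\theta,x)$, using (4.5) with $C\delta_1$ in place of $\delta$. This gives $a^*\in N$ with $y=\Gamma_0(t,a^*)$ and $\|a^*-x\|\le C\delta_1n^{1/2}$. For $\delta_1/\delta$ small, we have $t\in U$ and $\operatorname{dist}(a^*,B_m)\le\delta n^{1/2}/2$.

By (5.14), the map $a\mapsto a^*+a-\Xi_t(a)$ sends the closed unit ball about $a^*$ into itself. Brouwer's theorem gives $a\in G$ with $\Xi_t(a)=a^*$. So $y\in\Omega$, which proves (i).

### (3b) The contours are ancillary

In the coordinates given by $\Gamma$, the distribution $P_\theta$ on $\Omega$ is (4.9) with $w_m$ in place of $w_0$ and with $\ell$ evaluated at $\hat x(t,a)$. Integrate over $t\in U$. The ball $|t-\theta|<\sigma_m$ contributes $T_{\sigma_m}w_m$, and the remainder is $O(e^{-cn\delta^2})$ by (4.8). So (5.13) gives

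$$P_\theta(y\in\Omega,\ A\in da)=\{q_m(\theta)+O(e^{-cn\delta^2})\}\,\gamma(da).$$

Now integrate over $G$. Concentration gives $\gamma(G^c)\le e^{-n\delta^2/2}$, and (i) then forces $q_m(\theta)=1+O(e^{-cn\delta^2})$. This proves (ii).

### (3c) Agreement with the quantile contours

Put $a^0=\Xi_{t^0}(a)$ and $x^\circ=\Psi_{\theta_0}(a^0)$, so that $\hat x^0=\Psi_{t^0}(a^0)$. By (5.14) and Cauchy's estimate in $t$,

$$\|\hat x(t,a)-\Psi_t(a^0)\|\le C\|\Xi_t(a)-a^0\|\le C\epsilon/(\kappa n^{1/2})\le C\kappa^{-1}n^{1/2}\epsilon^3.\tag{5.15}$$

Consider the second legs of the flows from $x^\circ$ to $\Psi_t(a^0)$ and to $\hat x^0$. On both, $|h^u|\le C\epsilon|\partial_\theta S|\le C\epsilon$, so both stay within $C\epsilon n^{1/2}$ of $\hat x^0$. The hypothesis in (iii) then gives $|\partial_\theta S|\le C\epsilon$ along them, and hence $|h^u|\le C\epsilon^2$.

Along both legs, $\xi$ differs from $\xi^\circ=\xi(x^\circ;\theta_0)$ by $O(n^{1/2}\epsilon)$ in norm. With $\beta_t=\int_1^2h^u\,du=O(\epsilon^2)$, we therefore have

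$$\Psi_t(a^0)=\hat x^0+\xi^\circ(\beta_t-\beta_{t^0})+O(n^{1/2}\epsilon^3).$$

Take $t^*=t+\beta_t-\beta_{t^0}$. By (4.1),

$$z\{t^*,t,\Psi_t(a^0)\}=\Psi_t(a^0)-\xi^\circ(t^*-t)+O(n^{1/2}\epsilon^3)=\hat x^0+O(n^{1/2}\epsilon^3).$$

Together with (5.15) and (4.2), this gives (iii). When $p=1$, the second leg is an ordinary differential equation in $t$, so the same argument can start from $t^0$. This completes the proof of Theorem 1. ∎

We also justify the order stated after Theorem 1. The joint density and (4.8) give $\hat\theta-\theta=O_p(n^{-1/2})$. The average $\partial_\theta S(x;\theta)$ has mean zero and variance $O(n^{-1})$, so (4.2) gives $\partial_\theta S(\hat x;\hat\theta)=O_p(n^{-1/2})$.

### (3d) Smooth models

We approximate the model by an analytic one, following the smoothing device of [17]. Take $\kappa=n^{-\eta}$, write $x=\sinh v$, and define $Q_i$ by

$$y_i(\sinh v;\theta)=y_i[\sinh\{v+Q_i(v;\theta)\};\theta_0].\tag{5.16}$$

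On the $v$ scale the velocity is $\xi_i(\sinh v;\theta)/\cosh v$, which is bounded with all its derivatives. Integrating (4.1) shows that the same is true of $Q_i$, and that $1+\partial_vQ_i\ge c$.

Multiply $Q_i$ by a smooth cutoff in $\theta$ that equals $1$ near $\bar\Theta$. Convolve in $(v,\theta)$, at scale $\kappa$, with a kernel whose Fourier transform is smooth, real, even, compactly supported and equal to $1$ near zero. Then subtract the value at $\theta_0$, and call the result $\tilde Q_i$.

The kernel is entire and uniformly integrable on bounded imaginary translates. So $\tilde Q_i$ is entire, and each of its derivatives is bounded, uniformly in $i$ and $n$, within $C\kappa$ of the real points. All moments of the kernel of positive order vanish. So, on $\mathbb R\times\Theta$, each derivative of $\tilde Q_i-Q_i$ is $O(n^{-k})$ for every $k$.

Use $\tilde Q_i$ in (5.16) to define a model $\tilde P_\theta$. Its velocity is

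$$\tilde\xi_i=\cosh v\ \partial_\theta\tilde Q_i/(1+\partial_v\tilde Q_i).$$

Since $\operatorname{arsinh}$ maps $\Sigma_\kappa$ into a strip of width $C\kappa$, this satisfies (A) with a fixed $M$. For real arguments, $\partial_x^j\partial_\theta^\alpha(\tilde\xi_i-\xi_i)=O(n^{-k}\langle x\rangle^{1-j})$.

The two models agree at $\theta_0$. By (4.1) and Gronwall's inequality, their scoring variables differ by $O(n^{-k}\langle x_i\rangle)$ and their coordinate log densities by $O(n^{-k}\langle x_i\rangle^2)$. Pinsker's inequality then shows that the total variation distance between $P_\theta$ and $\tilde P_\theta$ is smaller than every power of $n$.

The function $n^{-1}\mathrm{KL}(P_t,P_\theta)$ vanishes with its gradient at $\theta=t$. Its Hessian in $\theta$ is $E\jmath\{z(\theta,t,x);\theta\}$, which changes by $O(n^{-k})$ between the models. So (B) holds for $\tilde P$, with $2M$ in place of $M$.

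Apply Theorem 1 to $\tilde P$. The two probability statements transfer to $P$ by the total variation bound. On $\Omega$, the normalized log-likelihoods differ uniformly by $O(n^{-2k})$, so (4.8) puts every maximum likelihood value for $P$ within $O(n^{-k})$ of $t$. The quantities in (iii) likewise change by less than every power of $n$. This proves Theorem 2. ∎

## 6. Discussion

(i) *The conditional model.* Fix $\kappa$. For $t\in K$, combining (5.2) with step (3b) gives $w_m(t,a)=(\det\hat\jmath)^{1/2}\{1+O(n^{-1})\}$, where $\hat\jmath$ is the normalized observed information. On each contour in $\Omega$, the conditional density of $\hat\theta$ is therefore

$$(n/2\pi)^{p/2}(\det\hat\jmath)^{1/2}\,\frac{f(y;\theta)}{f(y;\hat\theta)}\,\{1+O(n^{-1})\}.$$

This is Barndorff-Nielsen's formula [2], with a relative error that is uniform over $\theta,\hat\theta\in K$ and $a\in G$. It thus holds in a large deviation region, as studied in [3] for curved exponential models, but with no exponential family assumption.

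(ii) *The base point.* Ancillarity holds throughout $K$. For a vector parameter, agreement with (1.1) is asserted only near the chosen $\theta_0$, as the velocity fields need not be integrable. For a scalar parameter, one partition agrees with (1.1) throughout $K$.

(iii) *Scope.* The construction shows that the contours exist and that (1.1) approximates them; it is not offered as a numerical method. It depends on the auxiliary array $e$, and $A$ need not be a function of the minimal sufficient statistic. The linear growth bound on $\xi_i$ restricts the tails of the model. Theorems 1 and 3 determine the order of the exponent in the error, but not its best constant.
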